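# DENSITY ESTIMATION USING LOCALLY SELECTED KERNELS AND VARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An asymmetric kernel fixes in advance how smoothing varies with location: its variance is about $bx^3$ in the inverse Gaussian case and $bx$ in the reciprocal inverse Gaussian case. We show that such choices can be left to the data. From $2n$ observations we build one affine equivariant estimator with a local oracle property. Take any density on $\mathbb R^d$, any ellipsoid, box or simplex $Q$, and any bandwidth matrix for which $Q$ is at most $n$ bandwidths wide. The expected mass that the estimator misses on $Q$ is at most the exact $L_1$ risk on $Q$ of the Epanechnikov estimator using that matrix and $n$ observations, plus $C\sqrt{P(Q)\log n/n}$. The same holds for higher order kernels, and the logarithm is necessary. It follows that the total variation risk is at most a constant times a bias plus stochastic error bound, for every slowly varying variance function and every $b\le(\log n)^{-2/d}$. The estimator also attains the minimax rate $n^{-2/(d+4)}$ over $s$-concave densities for each $s\in(-1/d,0]$. It attains the rate $n^{-\beta/(2\beta+d)}$ for $\beta$-Hölder densities on an unknown bounded convex support when $\beta/(2\beta+d)<2/(d+1)$.

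*Key words:* Asymmetric kernel, Variable kernel, Variance function, Oracle inequality, Unknown support, Density estimation.

**JEL Classification:** C13, C14. **MSC 2020:** 62G07, 62C20.

## 1 Introduction

This paper asks whether the data can decide how a kernel density estimator should smooth in different parts of the support. Asymmetric kernels settle this beforehand. The kernel used at $x$ has mean close to $x$ and variance close to $bV(x)$, where $b$ is a smoothing parameter and $V$ is a variance function. The gamma kernels of CHEN (2000) have $V(x)=x$. SCAILLET (2004) introduces inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels, with $V(x)=x^3$ and $V(x)=x$. He leaves open which has the smaller integrated error, and advises against a lognormal rule of thumb for $b$. Later work treats other supports, such as the simplex (BERTIN et al. (2023)) and the half-space (BELZILE et al. (2022)). Minimax properties of a fixed family are studied in the first of these papers and in OUIMET (2026).

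There is a known obstacle to choosing $V$ from the data. DEVROYE and LUGOSI (2000) prove that no data-based variable bandwidth comes within a constant factor of the best one in $L_1$ for all densities. The combinatorial method of DEVROYE and LUGOSI (2001) selects within a family of bounded complexity, and pays a global remainder for that complexity. GOLDENSHLUGER and LEPSKI (2014) select bandwidths pointwise at a logarithmic price, and LEPSKI (2015) selects varying bandwidths in white noise. Both use windows aligned with the axes. HALL, KERKYACHARIAN and PICARD (1998) remove logarithms by selecting on fixed blocks. None of these methods covers windows whose size, eccentricity and orientation all follow an unknown geometry.

Here we construct an estimator that competes with kernel estimators on all ellipsoids, boxes and simplices at once, with no assumption on the density. On each such set it competes with every bandwidth matrix for which the set is at most $n$ bandwidths wide. The remainder depends only on the probability of the set. Adding up these local inequalities gives a comparison with every slowly varying variance function, provided $b\le(\log n)^{-2/d}$. It also gives minimax rates for heavy-tailed shape-constrained classes, and for Hölder densities on unknown convex supports in a stated range of smoothness.

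The construction combines known ideas with a filling rule that makes them local. The tests are one-sided versions of those of YATRACOS (1985). BOUSQUET, KANE and MORAN (2019) showed that leaving the list of candidates improves the constant in global selection. Our weights are updated as in CESA-BIANCHI, MANSOUR and STOLTZ (2007) and GAILLARD, STOLTZ and VAN ERVEN (2014). Competing on many overlapping sets goes back, for prediction losses, to FREUND et al. (1997); see also TOSH and HSU (2022).

Section 2 defines the estimator and states the oracle inequalities. Section 3 derives rates of convergence, and Section 4 concludes. All proofs are in the appendix.

## 2 Locally selected kernel estimators

Let $X_1,\dots,X_{2n}$, with $n\ge d+1$, be independent with an arbitrary density $f$ on $\mathbb R^d$. Write $P(A)=\int_Af$, $|A|$ for volume, and $B$ for the closed unit ball. A *cell* is a set $z+AS$, where $A$ is invertible and $S$ is $B$, the cube $[-1,1]^d$, or a fixed regular simplex circumscribed about $B$. In each case $B\subset S\subset dB$.

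Let $K_1(y)=c_d(1-|y|^2)_+$ be the Epanechnikov kernel. Its version of order $2m$ is

$$K_m(y)=2\binom{2m}{m}^{-1}\sum_{j=1}^m(-1)^{j+1}\binom{2m}{m+j}\Big(\frac mj\Big)^dK_1\Big(\frac{my}{j}\Big).$$

For an invertible matrix $H$, the first half of the sample gives the estimator

$$\hat f_{m,H}(x)=\frac1{n|\det H|}\sum_{i=1}^nK_m\big(H^{-1}(X_i-x)\big).$$

Put $\Delta^{2m}_yf(x)=\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}f(x+jy)$. By symmetry of $K_1$,

$$E[\hat f_{m,H}(x)]-f(x)=-\binom{2m}{m}^{-1}\int K_1(y)\,\Delta^{2m}_{Hy/m}f(x)\,dy. \tag{1}$$

Our estimator is built in three steps.

*Pieces.* Let $p_0=(d+2)^2$ and $\Gamma=\{kn^{-p_0}:k\in\mathbb Z,\ |k|\le n^{2p_0}\}$. Take affinely independent points $X_{i_0},\dots,X_{i_d}$ from the first half, and let $F$ have columns $X_{i_j}-X_{i_0}$. A piece is a function

$$g=1_{X_{i_0}+F(\zeta+AS)}\,\big(\hat f_{m,FG}\big)_+ ,$$

where $m\le n$, the matrices $A$ and $G$ are invertible, and all entries of $\zeta$, $A$ and $G$ lie in $\Gamma$. List all pieces as $g_1,\dots,g_N$. Then $\log N\le C\log n$, with $C$ depending only on $d$.

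*Filling.* Given weights $w_k>0$, set

$$W(x,v)=\sum_kw_k1\{g_k(x)>v\},\qquad u^\mu(x)=\min\{v\ge0:W(x,v)\le\mu\}.$$

Let $0=\mu_0<\mu_1<\cdots$ be the subset sums of the weights. If $\int u^0\le1$, take $u=u^0$, $\mu=0$ and $\sigma_k=0$. Otherwise let $\mu=\mu_j$ be the first level with $\int u^{\mu_j}\le1$. Let $u$ be the convex combination of $u^{\mu_j}$ and $u^{\mu_{j-1}}$ that has integral one, and put

$$\sigma_k=1\{g_k>u\}+\theta\,1\{g_k=u>0\}.$$

The appendix shows that a function $\theta$ with values in $[0,1]$ can be chosen so that

$$\sum_kw_k\sigma_k\le\mu\ \text{ everywhere},\qquad \sum_kw_k\sigma_k=\mu\ \text{ on }\{u>0\}. \tag{2}$$

*Updating.* Start from $v_{k,\eta}=1/(Nn)$ for $k\le N$ and $\eta\in\{2^{-1},\dots,2^{-n}\}$. For $i=n+1,\dots,2n$, fill with the weights $w_k=\sum_\eta\eta v_{k,\eta}$, obtaining $u_i$ and $\sigma_{k,i}$. Then multiply $v_{k,\eta}$ by $1+\eta r_{k,i}$, where

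$$r_{k,i}=\sigma_{k,i}(X_i)-\int\sigma_{k,i}u_i .$$

So a piece gains weight when the current estimate puts too little mass where that piece lies above it. Finally set

$$\bar u=n^{-1}\sum_{i=n+1}^{2n}u_i,\qquad \hat f=\bar u\Big/\int\bar u .$$

The estimator $\hat f$ is a density and is affine equivariant. It has no tuning parameter and does not use the support. For a Borel set $Q$, define

$$\mathcal D(Q)=E\int_Q(f-\hat f)_+,\qquad R(Q,m,H)=E\int_Q|\hat f_{m,H}-f| .$$

Since $f$ and $\hat f$ are both densities, $\mathcal D(\mathbb R^d)=\frac12E\|\hat f-f\|_1$ is the total variation risk, and $\mathcal D(Q)$ is the part of it incurred on $Q$. Clearly $\mathcal D$ is countably subadditive and $\mathcal D(Q)\le P(Q)$.

The first proposition is the main result.

**Proposition 1 (Local oracle inequality)**

*For every density $f$, every $m\ge1$, every cell $Q$ and every invertible $H$ such that $H^{-1}Q$ has diameter at most $n$,*

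$$\mathcal D(Q)\le R(Q,m,H)+C\sqrt{\frac{P(Q)\log n}{n}}, \tag{3}$$

*where $C$ depends only on $d$ and $m$.*

The right side contains the exact risk of the competitor, with coefficient one. Letting the competitor use all $2n$ observations would cost a factor of at most five, by Jensen's inequality.

One estimator satisfies (3) for all cells together. Hence, for any countable family of pairs $(Q_i,H_i)$ as above whose cells cover $P$-almost all of $\mathbb R^d$,

$$\mathcal D(\mathbb R^d)\le\sum_i\min\Big\{P(Q_i),\ R(Q_i,m,H_i)+C\sqrt{P(Q_i)\log n/n}\Big\}.$$

The family may be chosen with full knowledge of $f$.

The proof also allows polynomially many further pieces. For instance, one may add IG, RIG and gamma estimators, with $b$ on a grid, restricted to bounded intervals from a fixed list. Then (3) holds with their exact risks as well, although equivariance is lost.

The remainder cannot be reduced.

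**Proposition 2 (Necessity of the logarithm)**

*Fix $\epsilon\in(0,1/4]$, and let $f_0$ be uniform on $[0,1]^d$. There are $c,C>0$ such that the following holds for all large $n$. If an estimator $\tilde f$ satisfies $E_{f_0}\|\tilde f-f_0\|_1\le n^{-2\epsilon}$, then there are a density $f$, a cube $Q$ with $P(Q)>0$, and a matrix $H$ as in Proposition 1, for which*

$$R(Q,1,H)\le C\sqrt{P(Q)/n},\qquad E_f\int_Q(f-\tilde f)_+\ge c\sqrt{P(Q)\log n/n}.$$

Any density estimator obeying (3), even with a constant in front of $R$, meets this hypothesis for some $\epsilon$. This follows from the proof of Proposition 5 ii) below.

We now turn to variance functions. Let $\Omega$ be open with $P(\Omega)=1$. Let $V(x)$, $x\in\Omega$, be a measurable field of positive definite matrices, and put $E_x=V(x)^{1/2}B$. We call $V$ *slowly varying with constant $L\ge1$* if, for all $x\in\Omega$ and $z\in x+E_x$,

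$$z\in\Omega,\qquad L^{-1}E_x\subset E_z\subset LE_x .$$

This is the notion of HÖRMANDER (1983, Section 1.4). Write

$$\omega_m(x,U)=|U|^{-1}\int_U|\Delta_y^{2m}f(x)|\,dy,\qquad \bar f(x)=P(x+E_x)/|E_x| .$$

**Proposition 3 (Variance functions)**

*For every density $f$, every $V$ slowly varying with constant $L$, every $m\ge1$ and every $0<b\le\min\{1,(\log n)^{-2/d}\}$,*

$$\mathcal D(\mathbb R^d)\le C\int_\Omega\omega_m(x,\sqrt b\,E_x)\,dx+C\int_\Omega\min\bigg\{\bar f(x),\sqrt{\frac{\bar f(x)}{nb^{d/2}|E_x|}}\bigg\}dx,$$

*where $C$ depends only on $d$, $m$ and $L$.*

There is no additive remainder and no logarithmic factor. Here the benchmark is an error bound and not an exact risk. Take $d=m=1$ and $f$ smooth. The first integrand then behaves like $\frac13bV|f''|$, and the square root is a constant times $(n\sqrt b)^{-1/2}\bar f^{1/2}V^{-1/4}$. For $V=x^3$ and $V=x$ these are, up to constants and with $\bar f$ in place of $f$, the absolute bias and standard deviation in Propositions 1 and 2 of SCAILLET (2004).

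Power functions need a truncation to be slowly varying on $(0,\infty)$. One can take $V(x)=\min\{x^2/4,\ b_0x^p\log^2n\}$ and $b=(\log n)^{-2}$, for $n\ge3$. This reproduces the window $\sqrt{b_0x^p}$ wherever that window is below $x/(2\log n)$, and $L$ depends only on $p$.

## 3 Rates of convergence

We first return to the half-line. For $j\in\mathbb Z$ put

$$I_j=[2^{j-1},5\cdot2^{j-1}],\qquad t_j=P(I_j),\qquad a_j=\int_{I_j}x^2|f''(x)|\,dx .$$

**Proposition 4 (Half-line)**

*Let $d=1$. Suppose that $P((0,\infty))=1$ and that $f$ has a locally absolutely continuous derivative on $(0,\infty)$. Then, with an absolute constant $C$,*

$$\mathcal D(\mathbb R)\le Cn^{-2/5}\sum_ja_j^{1/5}t_j^{2/5}+C\sqrt{\frac{\log n}{n}}\sum_jt_j^{1/2}.$$

*In particular, the risk is $O(n^{-2/5})$ if $\int_0^\infty(x^\epsilon+x^{-\epsilon})(f+x^2|f''|)\,dx<\infty$ for some $\epsilon>0$.*

The last condition holds for gamma, Weibull and lognormal densities with any parameter values, including those with a pole at the origin. By equivariance, the endpoint need not be known. Hölder's inequality gives, for every real $p$,

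$$\sum_ja_j^{1/5}t_j^{2/5}\le\Big(\sum_j2^{j(p-2)}a_j\Big)^{1/5}\Big(\sum_j2^{-j(p-2)/4}t_j^{1/2}\Big)^{4/5}.$$

The two sums on the right are dyadic forms of $\int x^p|f''|$ and $\int x^{-p/4}\sqrt f$. So the leading term is controlled by the IG functional ($p=3$) and by the RIG functional ($p=1$) simultaneously.

In higher dimensions the orientation of the windows matters. For $s<0$, a density is $s$-concave if $f^s$ is a convex function with values in $(0,\infty]$. Log-concave densities, the case $s=0$, belong to all these classes. The $\beta$-Hölder norm below controls the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of those of highest order.

**Proposition 5 (Convex shapes and unknown supports)**

*i) Let $-1/d<s\le0$. For every $s$-concave density on $\mathbb R^d$,*

$$\mathcal D(\mathbb R^d)\le C(d,s)\,n^{-2/(d+4)}.$$

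*ii) Let $\beta>0$ satisfy $\beta/(2\beta+d)<2/(d+1)$. Suppose that $f$ vanishes outside a convex body $D\subset[0,1]^d$ and has $\beta$-Hölder norm at most $L$ on the interior of $D$. Then*

$$\mathcal D(\mathbb R^d)\le C(d,\beta,L)\,n^{-\beta/(2\beta+d)}.$$

The rate in i) is minimax. KUR, DAGAN and RAKHLIN (2019, Theorem 4) prove the matching lower bound for log-concave densities when $d\ge2$, and the case $d=1$ is classical. Their upper bound, for log-concave densities, has an extra factor $(\log n)^{d(d+1)/(d+4)}$. Part i) removes this factor and extends to tails so heavy that no mean exists. Unlike the estimators of KOENKER and MIZERA (2010), $\hat f$ does not take $s$ as an input.

The rate in ii) is the classical minimax rate for a known cube. The condition on $\beta$ always holds when $d\le3$. The density may jump at the boundary or vanish there. For a local polynomial approach based on the convex hull of a subsample, see BERTIN, KLUTCHNIKOFF and OUIMET (2023).

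## 4 Concluding remarks

One estimator matches the local risks of kernel estimators up to the remainder in (3), and the order of that remainder is sharp. In the sense of Proposition 3, it removes the need to choose a variance function. The result is theoretical: the list of pieces has polynomial size but a large exponent, and we report no simulations. Only the missed mass is controlled locally, while excess mass is controlled globally. We do not know whether the logarithmic restriction on $b$ in Proposition 3 is necessary.

## APPENDIX

Constants $C$ may change from line to line. They depend only on the parameters named in the statement being proved.

### Proof of Proposition 1

**1) The filling step**

The case $\mu=0$ is immediate. Otherwise $u\ge u^{\mu_j}$, so $W(x,u(x))\le\mu$. If $0\le v<u(x)$, then $v<u^{\mu_{j-1}}(x)$. Hence $W(x,v)>\mu_{j-1}$, which means $W(x,v)\ge\mu$. Letting $v\uparrow u(x)$ gives $\sum_kw_k1\{g_k\ge u\}\ge\mu$ on $\{u>0\}$. Linear interpolation now defines $\theta$ and proves (2).

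In both cases $\mu\int u=\mu$. Also $0<\int u\le1$, since almost surely some piece is non-null. Thus $\hat f$ is well defined and $\hat f\ge\bar u$.

**2) Aggregation**

Condition on the first half of the sample. Let $\Lambda=\log(Nn)$, let $g=g_k$ vanish outside a Borel set $Q$, and put $t=P(Q)$. We claim that

$$E\int_Q(f-\hat f)_+\le\int_Q|g-f|+6\sqrt{t\Lambda/n}. \tag{4}$$

Put $e=\int(g-f)_+$. The left side of (4) is at most $t$, so we may assume $e<t$ and $\Lambda/n<t$.

Since $|r_{k,i}|\le1$, all weights stay positive. By (2), step $i$ changes their total $\sum_{l,\eta}v_{l,\eta}$ by

$$\sum_lw_lr_{l,i}=\sum_lw_l\sigma_{l,i}(X_i)-\int\Big(\sum_lw_l\sigma_{l,i}\Big)u_i\le\mu-\mu\int u_i=0 .$$

So no weight ever exceeds one, and $\sum_i\log(1+\eta r_{k,i})\le\Lambda$. As $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get

$$\sum_ir_{k,i}\le\Lambda/\eta+\eta\sum_ir_{k,i}^2. \tag{5}$$

Write $\sigma=\sigma_{k,i}$, and let $E_i$ denote expectation given the observations before $X_i$. We have $\sigma=1$ where $g>u_i$. Also $\sigma=0$ where $g<u_i$ or $g=0$. Therefore

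$$E_i[r_{k,i}]=\int\sigma(g-u_i)-\int\sigma(g-f)\ge\int(g-u_i)_+-e .$$

Moreover $\int\sigma u_i\le\min\{1,\int\sigma g\}$ and $\int\sigma g\le t+e\le2t$. Hence

$$E_i[r_{k,i}^2]\le\int\sigma^2f+\Big(\int\sigma u_i\Big)^2\le3t .$$

Take expectations in (5), and use convexity and $\hat f\ge\bar u$. This gives

$$E\int(g-\hat f)_+\le e+3\eta t+\frac{\Lambda}{n\eta}.$$

The number $\eta^*=\frac12\sqrt{\Lambda/(nt)}$ lies in $[2^{-n},1/2]$, so one of the available $\eta$ lies in $[\eta^*/2,\eta^*]$. For it, the last two terms total at most $6\sqrt{t\Lambda/n}$. Since $(f-\hat f)_+\le(f-g)_++(g-\hat f)_+$, (4) follows.

**3) Approximation by a piece**

Write $t=P(Q)$, $R=R(Q,m,H)$ and $\varepsilon=4(d+1)\log n/n$. We may assume that $n$ exceeds a constant depending on $d$ and $m$, since otherwise (3) follows from $\mathcal D(Q)\le t\le\sqrt t$. If $t-R<\varepsilon$, then

$$\mathcal D(Q)\le t\le R+\min\{t,\varepsilon\}\le R+\sqrt{t\varepsilon},$$

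and we are done. So assume $t-R\ge\varepsilon$. By equivariance take $H=I$, so that $Q$ has diameter at most $n$.

Let $\kappa=\sup|K_m|$. Since $\hat f_{m,I}\le\kappa$, we have $R\ge\int_Q(f-\kappa)_+$. Hence the measure $\nu$ with density $\min\{f,\kappa\}1_Q$ has mass at least $\varepsilon$. In particular $|Q|\ge\varepsilon/\kappa$. With $\delta=n^{-d-1}$, the points within distance $\delta$ of any hyperplane have $\nu$-mass at most $2\kappa\delta(2n)^{d-1}\le\varepsilon/2$.

Split the first half of the sample into $d+1$ blocks of size $\lfloor n/(d+1)\rfloor$, ignoring any leftover points. From the first block pick a point in $Q$. From each later block pick a point in $Q$ at distance more than $\delta$ from the affine hull of the points already picked. Each step fails with conditional probability at most

$$(1-\varepsilon/2)^{\lfloor n/(d+1)\rfloor}\le1/n .$$

Suppose that all steps succeed. The resulting matrix $F$ satisfies $\|F\|\le\sqrt d\,n$ and $|\det F|\ge\delta^d$. Therefore $\|F^{-1}\|\le Cn^{d^2+2d-1}$.

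Write $Q=z+A_0S$. Then $|z-X_{i_0}|\le n$ and $\|A_0\|\le n$. The lower bound on $|Q|$ gives $\|A_0^{-1}\|\le Cn^d$. Let $\tau=n^{-d-2}$. The entries of

$$F^{-1}(z-X_{i_0}),\qquad(1-\tau)F^{-1}A_0,\qquad F^{-1}$$

are at most $Cn^{d^2+2d}\le n^{p_0}$ in absolute value. Round them to $\Gamma$ to obtain $\zeta$, $A$ and $G$. Put $\tilde Q=X_{i_0}+F(\zeta+AS)$ and $\tilde H=FG$.

Then $\|\tilde H-I\|\le Cn^{1-p_0}$. The Hausdorff distance between $A_0^{-1}(\tilde Q-z)$ and $(1-\tau)S$ is at most $Cn^{d+1-p_0}\le\tau$. Comparing support functions, and using $B\subset S$, we get

$$z+(1-2\tau)A_0S\subset\tilde Q\subset Q .$$

So $A$ and $G$ are invertible, and $|Q\setminus\tilde Q|\le2d\tau n^d=2dn^{-2}$. As $K_m$ is Lipschitz with compact support, $\|\hat f_{m,\tilde H}-\hat f_{m,I}\|_1\le C\|\tilde H-I\|$. The piece $g=1_{\tilde Q}(\hat f_{m,\tilde H})_+$ thus vanishes outside $Q$ and satisfies

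$$\int_Q|g-f|\le\int_Q|\hat f_{m,I}-f|+1/n .$$

**4) Conclusion**

Apply (4) when all steps succeed, and bound the loss by $t$ otherwise. This gives

$$\mathcal D(Q)\le R+(d+2)/n+C\sqrt{t\log n/n}.$$

Since $t\ge\varepsilon\ge1/n$, we have $1/n\le\sqrt{t/n}$, and (3) follows.

### Proof of Proposition 2

We use a change of measure as in BROWN and LOW (1996). Divide $[0,1]^d$ into $J=k^d\asymp n^{1-2\epsilon}$ equal cubes $C_j$. Let $Q_j$ be the concentric cube with one third of the side. Put

$$a=\sqrt{\frac{\epsilon J\log n}{4n}},\qquad f_j=(1-a/J)f_0+a1_{C_j}.$$

Then $a\asymp n^{-\epsilon}\sqrt{\log n}$ and $\int(f_j-f_0)^2\le a^2/J$. The likelihood ratio of the $2n$ observations therefore has second moment at most $\exp(2na^2/J)=n^{\epsilon/2}$ under $f_0$.

Let $A_j$ be the event $\int_{Q_j}|\tilde f-1|\ge a|Q_j|/4$. By Markov's inequality, $\sum_j\Pr_{f_0}(A_j)\le CJn^{-2\epsilon}/a$. So some $j$ has $\Pr_{f_0}(A_j)\le Cn^{-\epsilon}$. By the Cauchy–Schwarz inequality, $\Pr_{f_j}(A_j)\le Cn^{-\epsilon/4}\le1/2$.

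Take $f=f_j$ and $Q=Q_j$, so that $P(Q)\asymp1/J$. Outside $A_j$,

$$\int_Q(f-\tilde f)_+\ge a|Q|\,(1-1/J-1/4)\ge c\sqrt{P(Q)\log n/n}.$$

With $H=(3k)^{-1}I$, the estimator $\hat f_{1,H}$ is unbiased on $Q$ and has variance at most $CJ/n$ there. Hence $R(Q,1,H)\le C\sqrt{P(Q)/n}$.

### Proof of Proposition 3

**1) A single ellipsoid**

Let $U=AB$, $Q=z+U$, $t^*=P(z+2U)$ and $0<h\le1$. We show that

$$\mathcal D(Q)\le C\int_Q\omega_m(x,hU/m)\,dx+C\min\Big\{t^*,\sqrt{t^*(h^{-d}+\log n)/n}\Big\}. \tag{6}$$

If $h<2/n$, the minimum is at least $t^*/\sqrt2$, and (6) is trivial. Otherwise Proposition 1 applies with $H=hA$. By (1), the absolute bias at $x$ is at most $C\omega_m(x,hU/m)$. Since $K_m$ vanishes outside $B$,

$$\int_Q\mathrm{Var}[\hat f_{m,H}(x)]\,dx\le\frac{Ct^*}{n|\det H|}.$$

By the Cauchy–Schwarz inequality, the standard deviation integrates over $Q$ to at most $C\sqrt{t^*h^{-d}/n}$. Together with $\mathcal D(Q)\le t^*$, this proves (6).

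**2) Covering**

Let $\rho=1/(3L)$ and $\rho'=\rho/(1+L^2)$. Call $x+\rho'E_x$ the core at $x$. Choose a maximal family of points $x_i\in\Omega$ with disjoint cores. It is countable. Put $Q_i=x_i+\rho E_{x_i}$.

The core at any $x\in\Omega$ meets the core at some $x_i$, at a point $z$. Then $E_x\subset LE_z\subset L^2E_{x_i}$, so $x\in Q_i$. Thus the $Q_i$ cover $\Omega$.

For $x\in Q_i$ we have

$$x_i+2\rho E_{x_i}\subset x+3\rho E_{x_i}\subset x+E_x,\qquad L^{-d}|E_x|\le|E_{x_i}|\le L^d|E_x| . \tag{7}$$

So the cores of the $Q_i$ that contain $x$ are disjoint subsets of $x+E_x$, each of volume at least $(\rho'/L)^d|E_x|$. Hence $x$ lies in at most $(L/\rho')^d$ of the $Q_i$.

**3) Summation**

Apply (6) to $Q_i$ with $h=\sqrt b$, noting that $\log n\le h^{-d}$. For $x\in Q_i$, the set $h\rho E_{x_i}/m$ lies in $\sqrt b\,E_x$ and has comparable volume. So the first term of (6) is at most $C\int_{Q_i}\omega_m(x,\sqrt b\,E_x)\,dx$.

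By (7), $t^*\le\bar f(x)|E_x|$ and $|E_x|\le C|Q_i|$ for every $x\in Q_i$. The second term is therefore at most

$$C|Q_i|\min\bigg\{\bar f(x),\sqrt{\frac{\bar f(x)}{nb^{d/2}|E_x|}}\bigg\}.$$

Average this over $x\in Q_i$ and sum over $i$. The bounded overlap gives the result.

### Proof of Proposition 4

Apply (6) with $m=1$ and $Q=[2^j,2^{j+1}]$, so that $t^*=t_j$. We may assume $t_j>0$. For $|y|\le h2^{j-1}$, Taylor's formula gives

$$\int_Q|\Delta_y^2f|\le y^2\int_{I_j}|f''|\le h^2a_j .$$

Hence

$$\mathcal D(Q)\le C\Big(h^2a_j+\sqrt{t_j/(nh)}+\sqrt{t_j\log n/n}\Big).$$

Take $h=\min\{1,(t_j/(na_j^2))^{1/5}\}$, and note that $a_j\le\sqrt{t_j/n}$ when $h=1$. Summing over $j$ gives the inequality. Under the last condition, $a_j+t_j=O(2^{-\epsilon|j|})$, so both series converge.

### Proof of Proposition 5

**1) Macbeath regions**

For a convex body $D$ and an interior point $x$, let $M(x)=(D-x)\cap(x-D)$. If $z=x+\lambda y$ with $y\in M(x)$ and $0\le\lambda<1$, then

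$$(1-\lambda)M(x)\subset M(z)\subset(1+\lambda)M(x). \tag{8}$$

This follows from convexity and the identities

$$z\pm(1-\lambda)v=\lambda(x+y)+(1-\lambda)(x\pm v),\qquad x\pm\frac v{1+\lambda}=\frac{(z\pm v)+\lambda(x-y)}{1+\lambda}.$$

We use the following result of BÁRÁNY and LARMAN (1988), which combines their comparison of Macbeath regions with minimal caps and their upper bound for the wet part. For every convex body $D\subset\mathbb R^d$ and every $\varepsilon>0$,

$$\big|\{x\in D:|M(x)|\le\varepsilon|D|\}\big|\le C(d)\,\varepsilon^{2/(d+1)}|D| .$$

For $d=1$ this is elementary. Integrating it gives

$$\int_D|M(x)|^{-q}dx\le C(d,q)\,|D|^{1-q},\qquad0<q<\frac2{d+1}. \tag{9}$$

By John's theorem, choose centred ellipsoids $E_x$ with $E_x\subset M(x)/16\subset\sqrt d\,E_x$.

**2) A bound on one convex body**

Suppose that $\gamma=\beta/(2\beta+d)<2/(d+1)$, and fix $\gamma'$ with $\gamma<\gamma'<\min\{1/2,2/(d+1)\}$. Let $\Omega$ be a Borel subset of the interior of $D$. Assume that, for all $x\in\Omega$, $0<h\le1$ and $y\in hE_x/(2m)$,

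$$f\le a\ \text{ on }x+E_x,\qquad\int_{x+E_x/2}|\Delta^{2m}_yf|\le Ca|E_x|h^\beta . \tag{10}$$

With $T=a|D|$, we claim that

$$\mathcal D(\Omega)\le CT^{1-\gamma}n^{-\gamma}+CT^{1-\gamma'}(\log n/n)^{\gamma'}. \tag{11}$$

Let $\lambda=1/(128\sqrt d)$. Take a maximal family of points $x_i\in\Omega$ whose cores $x_i+\lambda M(x_i)$ are disjoint. The core at any $x\in\Omega$ meets one of these. Then (8) gives $M(x)\subset3M(x_i)$, so

$$x\in x_i+4\lambda M(x_i)\subset Q_i:=x_i+E_{x_i}/2 .$$

Put $t_i=a|E_{x_i}|$. If $nt_i\ge1$, apply (6) with $h=(nt_i)^{-1/(2\beta+d)}$. Otherwise use $\mathcal D(Q_i)\le t_i$. Since $\min\{1,\sqrt v\}\le v^{\gamma'}$ for $v\ge0$, both cases give

$$\mathcal D(Q_i)\le Ct_i^{1-\gamma}n^{-\gamma}+Ct_i^{1-\gamma'}(\log n/n)^{\gamma'}.$$

The volume of the $i$th core is comparable to $|E_{x_i}|$. By (8), so is $|M(z)|$ for every $z$ in that core. The cores are disjoint, so (9) yields $\sum_it_i^{1-q}\le CT^{1-q}$ for $q=\gamma$ and $q=\gamma'$. This proves (11).

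**3) Hölder densities**

Let $\Omega$ be the interior of $D$, and take $a=L$ and $m=\lceil\beta/2\rceil$. All points involved in (10) lie in $\Omega$, and $|y|\le Ch$. The difference $\Delta_y^{2m}$ annihilates polynomials of degree below $2m$. Taylor's formula therefore gives $|\Delta_y^{2m}f|\le CLh^\beta$, and (10) holds. Since $T\le L$ and $\gamma'>\gamma$, part ii) follows from (11).

**4) $s$-concave densities**

It suffices to treat $s=-1/(d+\alpha)$ with $\alpha>0$. Let $\phi=f^s$ and $D_\ell=\{\phi\le\ell\}$. Since $f$ integrates to one, $|D_\ell|\le\ell^{d+\alpha}$.

Suppose $\phi(x_0)\le\ell_0\le\ell$. By convexity, $x_0+(\ell_0/\ell)(D_\ell-x_0)\subset D_{2\ell_0}$. Hence $|D_\ell|\le2^{d+\alpha}\ell^d\ell_0^\alpha$. If $\phi_0=\inf\phi$ were zero, every $D_\ell$ would be null, which is impossible. So $\phi_0>0$, and

$$|D_\ell|\le2^{d+\alpha}\ell^d\phi_0^\alpha,\qquad\ell>\phi_0 . \tag{12}$$

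Fix $j\ge0$ and put $\ell=2^j\phi_0$. We may assume that the layer $\{\ell\le\phi<2\ell\}$ has positive volume. The closure $D$ of $D_{4\ell}$ is then a convex body. Let $\Omega_j$ be the part of the layer in the interior of $D$; the rest of the layer is null.

For $x\in\Omega_j$ and $y\in M(x)/2$ we have $\phi(x\pm y)\le4\ell$. By convexity,

$$\phi(x+y/4)\ge\tfrac54\phi(x)-\tfrac14\phi(x-y)\ge\ell/4 .$$

Thus $\ell/4\le\phi\le4\ell$ on $x+2E_x$. Use affine coordinates in which $x+E_x=B$. The function $\psi=\phi/\ell$ is convex with values in $[1/4,4]$ on $2B$, so it is $4$-Lipschitz on $B$.

For $|z|\le1/2$ and $|y|\le1/2$, put $\xi(z)=\psi(z+y)+\psi(z-y)-2\psi(z)\ge0$. Taylor's formula for $v\mapsto v^{-d-\alpha}$ at $\psi(z)$ gives

$$|\Delta^2_yf(z)|\le C\ell^{-d-\alpha}\big(\xi(z)+|y|^2\big).$$

Along a chord of $B/2$ parallel to $y$, the integral of $\xi$ telescopes. What remains is two integrals, each over a length $|y|$, of first differences bounded by $4|y|$. Hence $\int_{B/2}\xi\le C|y|^2$.

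So (10) holds with $m=1$, $\beta=2$ and $a=(\ell/4)^{-d-\alpha}$. By (12), $T=a|D|\le C2^{-j\alpha}$. Here $\gamma=2/(d+4)$, which is below both $1/2$ and $2/(d+1)$. The sets $\Omega_j$ cover $P$-almost all of $\mathbb R^d$. Summing (11) over $j\ge0$ gives

$$\mathcal D(\mathbb R^d)\le Cn^{-\gamma}+C(\log n/n)^{\gamma'}\le Cn^{-2/(d+4)},$$

which is part i).
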